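\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Uab}{\mathcal{U}(a,b)}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\tPi}{\widetilde{\Pi}}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short and Elementary Convergence Proof for Inexact Projected Gradient in Gromov--Wasserstein Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gromov--Wasserstein optimal transport (GWOT) is a nonconvex quadratic program over the transport polytope. Liang and Yang recently proved that projected gradient iterations for GWOT converge to a stationary point even when each projection is stopped early by a test on its feasibility residual. Their proof combines a parametric analysis of polyhedral projections with the Kurdyka--{\L}ojasiewicz theory of semialgebraic functions. We give a much shorter proof that needs only linear algebra and the optimality conditions of a projection. It also yields a stronger theorem. The iterates have finite length for every summable sequence of tolerances, with no further decay condition, and the constant in the projection error bound is explicit.
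\end{abstract}

\section{Introduction}

Consider two finite metric measure spaces, given by dissimilarity matrices $C_{\mathcal X}\in\R^{n\times n}$, $C_{\mathcal Y}\in\R^{m\times m}$ and probability vectors $a\in\R^n_+$, $b\in\R^m_+$. Their couplings form the transport polytope $\Uab:=\{\Pi\in\R^{n\times m}_+:\Pi1_m=a,\ \Pi^\top1_n=b\}$. Gromov--Wasserstein optimal transport (GWOT) \cite{Memoli} asks for the coupling that distorts dissimilarities the least. With the squared loss, this amounts to solving
\begin{equation}\label{eq:gw}
\min_{\Pi\in\Uab}~f(\Pi):=-\langle C_{\mathcal X}\Pi C_{\mathcal Y},\,\Pi\rangle .
\end{equation}
The Hessian $Q:=\nabla^2f$ is a constant self-adjoint operator, in general indefinite, whose norm is at most $L_f:=2\|C_{\mathcal X}\|_2\|C_{\mathcal Y}\|_2$.

Liang and Yang \cite{LY} solve \eqref{eq:gw} by an inexact projected gradient (iPG) method, in which the $k$th projection is accepted once its feasibility residual passes a test with tolerance $\varepsilon_k$. Their main theorem \cite[Theorem~2.2]{LY} states that the whole sequence of iterates converges to a stationary point if, for some rational $\tau>1$,
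\begin{equation}\label{eq:tail}
\sum_{k=0}^\infty\varepsilon_k<\infty
\qquad\text{and}\qquad
\sum_{k=0}^\infty\Big(\sum_{i=k}^\infty\varepsilon_i^2\Big)^{1-\frac1\tau}<\infty .
\end{equation}
The proof has three stages. The first obtains subsequential convergence from a rounded shadow sequence and approximate subdifferentials. The second bounds the projection error by decomposing a parametric quadratic program into its complementarity regimes. The third applies the uniformized Kurdyka--{\L}ojasiewicz (KL) inequality to a merit function with an extra variable, and so depends on the theorem that semialgebraic functions are KL.

Since \eqref{eq:gw} has a quadratic objective and only row and column constraints, it is natural to ask: \emph{does convergence follow directly from these two features?} We show that it does, and that the direct argument has no use for the second condition in \eqref{eq:tail}.

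\paragraph{Contributions.}
We keep the standard descent inequality used in \cite{LY} and replace the rest of the proof by three short steps.
\begin{itemize}[leftmargin=0.5cm]
\item \textbf{A projection error bound from signs.} Pairing the feasibility residual with one vector of signs bounds a whole row of the projection error. This replaces the parametric analysis and gives the constant $\sqrt{n(m+n)}$.

\item \textbf{An identity in place of the KL theory.} On each face of $\Uab$ that the exact projections visit infinitely often, the gap between $f$ and its limiting value is a fixed quadratic form in the gradient along that face.

\item \textbf{Convergence from summability alone.} Up to the tolerances, the positive part of the gap contracts forward in time and its negative part contracts backward in time. Two telescoping sums then show that the iterates have finite length.
\end{itemize}
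The complete proof occupies Appendices~\ref{app:error} and~\ref{app:main}. The subsequential theorem \cite[Theorem~2.1]{LY} is no longer an ingredient. We recover it afterwards, with its original constants, as a corollary.

\subsection{Related Work}

\paragraph{Inexact nonconvex descent methods.}
The usual route to convergence of a whole sequence is the KL framework \cite{ABS,BDL,BST}. Sun, Jiang, Cheng and Zhu \cite[Lemma~6]{Sun} adapted it to absolute errors by absorbing the tail $\sum_{i\ge k}\varepsilon_i^2$ into a merit function, which leads to \eqref{eq:tail}. Hu and Liu \cite{HuLiu} treat infeasible iterates under a condition of the same form, tracking the exact subproblem solutions as \cite{LY} and we do. The recent result of Xu, Li and Pong \cite[Theorem~3.1]{XLP} assumes geometric or polynomial decay of the errors. These works cover many nonquadratic objectives, which our argument does not, and they all take a KL inequality as an input.

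\paragraph{Error bounds for quadratic programs.}
Luo and Tseng \cite{LuoTseng} established a local error bound for nonconvex quadratic programs, and these programs are known to have KL exponent $1/2$; see \cite{FNQ,LiPong}. Our inequality \eqref{eq:gap} is an estimate of this known type, and sorting iterates by their active constraints is a classical idea from that literature. We need the estimate only along one sequence, where it has a direct proof of a few lines. For inexact proximal point iterations on nonconvex quadratic programs, linear convergence under geometrically decaying errors is shown in \cite[Theorem~2.5]{QPALM}. Our forward and backward estimates imitate the customary treatment of stable and unstable directions in dynamical systems.

\paragraph{Sensitivity of polyhedral projections.}
Lipschitz dependence of a polyhedral projection on the right-hand side of the constraints is a general fact \cite{Yen}, which is proved afresh in \cite[Appendix~B]{LY}. Arc-by-arc sensitivity bounds for convex network flows were developed by Granot and Veinott \cite{GV}. Our sign vector is a form of the standard network-flow device of cutting the graph at a level of the node potentials. None of the results surveyed in this subsection is assumed in our proofs.

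\paragraph{Notation.}
For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Frobenius inner product and norm. For a vector or a matrix, $\|\cdot\|_1$ is the sum of the absolute values of the entries, $(\cdot)_+$ is the entrywise positive part, and the support is the set of positions of the nonzero entries. The symbol $\|\cdot\|_2$ stands for the Euclidean norm of a vector or the operator norm of a linear map. We write $1_n$ for the all-ones vector, $\Proj_{\mathcal C}$ for the Euclidean projection onto $\mathcal C$, and $H^\dagger$ for the Moore--Penrose inverse of $H$. We set $\sgn0:=0$. A point $\Pi\in\Uab$ is \emph{stationary} for \eqref{eq:gw} if $\langle\nabla f(\Pi),Y-\Pi\rangle\ge0$ for all $Y\in\Uab$. In the notation of \cite{LY}, this reads $0\in\partial\delta_{\Uab}(\Pi)+\nabla f(\Pi)$.

\section{An Elementary Analysis of the Inexact Projected Gradient Framework}

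Write $\cA\Pi:=[\Pi1_m;\,\Pi^\top1_n]$ and $r:=[a;\,b]$, so that the adjoint of $\cA$ is given by $(\cA^*[u;v])_{ij}=u_i+v_j$. Algorithm~\ref{alg} is the method of \cite{LY} with a more permissive test. The original has $\varepsilon_k/(1+\|y^{k+1}\|_2)$ on the right of the inequality in \eqref{eq:step}. Every run of the original method is therefore a run of Algorithm~\ref{alg}, and all results below apply to it.

\begin{algorithm}[htb!]
\caption{iPG for GWOT \cite{LY}, with an unscaled residual test.}\label{alg}
\textbf{Input:} $\Pi^0\in\R^{n\times m}_+$, $\gamma>L_f$, and tolerances $\varepsilon_k\ge0$ with $\sum_{k=0}^\infty\varepsilon_k<\infty$.\\
\textbf{for} $k=0,1,2,\dots$ \textbf{do}
\begin{itemize}[leftmargin=2cm]
\item[\textbf{Step 1}.] Form $Z^k:=\Pi^k-\frac1\gamma\nabla f(\Pi^k)$.
\item[\textbf{Step 2}.] Pick any $y^{k+1}\in\R^{n+m}$ for which
\begin{equation}\label{eq:step}
\Pi^{k+1}:=(Z^k+\cA^*y^{k+1})_+
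\qquad\text{obeys}\qquad
\|\cA\Pi^{k+1}-r\|_2\le\varepsilon_k .
\end{equation}
\end{itemize}
\textbf{end for}
\end{algorithm}

\paragraph{Well-definedness of Algorithm~\ref{alg}.}
We rely on two textbook facts. First, the projection onto a nonempty closed convex set $\mathcal C$ is continuous, and for $W\in\mathcal C$,
\begin{equation}\label{eq:vi}
W=\Proj_{\mathcal C}(Z)\iff\langle Z-W,\,Y-W\rangle\le0\quad\text{for all }Y\in\mathcal C .
\end{equation}
Second, the Karush--Kuhn--Tucker conditions characterize the minimizers of a smooth convex function under linear constraints. For the projection onto $\mathcal C=\{X\ge0:\cA X=q\}$, they read $0\le W\perp W-Z-\cA^*y\ge0$. Thus, for $W\in\mathcal C$,
\begin{equation}\label{eq:kkt}
W=\Proj_{\mathcal C}(Z)\iff W=(Z+\cA^*y)_+\quad\text{for some }y\in\R^{n+m}.
\end{equation}
In particular, the exact projection point has the form
\begin{equation}\label{eq:exact}
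\Pi^{k,*}:=\Proj_{\Uab}(Z^k)=(Z^k+\cA^*y^{k,*})_+
\end{equation}
for some $y^{k,*}$, and this vector is always an admissible choice in Step~2.

\medskip
We now state the results, leaving their proofs to the appendices. By \eqref{eq:step} and \eqref{eq:exact}, each nonzero entry of $\Pi^{k+1}-\Pi^{k,*}$ has the sign of $u_i+v_j$, where $[u;v]=y^{k+1}-y^{k,*}$. This sign pattern alone forces the error to be small when its row and column sums are small.

\begin{proposition}[Explicit error bound for the projection step]\label{prop:error}
Let $\omega:=\sqrt{n(m+n)}$. The iterates of Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq:error}
\|\Pi^{k+1}-\Pi^{k,*}\|_F\le\omega\,\|\cA\Pi^{k+1}-r\|_2\le\omega\varepsilon_k,\qquad k\ge0 .
\end{equation}
\end{proposition}

The main theorem contains all three statements of \cite[Theorem~2.2]{LY}.

\begin{theorem}\label{thm:main}
Let $\{\Pi^k\}$ be a run of Algorithm~\ref{alg}, with exact projection points $\{\Pi^{k,*}\}$. Let $\omega$ be any constant for which \eqref{eq:error} holds, for instance $\sqrt{n(m+n)}$.
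\begin{enumerate}[leftmargin=0.6cm]
\item \textbf{(Approximate descent)} For every $k\ge1$,
\begin{equation}\label{eq:descent}
f(\Pi^{k,*})-f(\Pi^{k-1,*})\le-\frac{\gamma-L_f}{2}\Big(\|\Pi^{k,*}-\Pi^{k-1,*}\|_F^2+\|\Pi^{k,*}-\Pi^k\|_F^2\Big)+\gamma\omega^2\varepsilon_{k-1}^2 .
\end{equation}
\item \textbf{(Common stationary accumulation points)} The sequences $\{\Pi^k\}$ and $\{\Pi^{k,*}\}$ are bounded, their accumulation points coincide, and each of these is stationary for \eqref{eq:gw}.
\item \textbf{(Finite length and convergence)} We have $\sum_{k=0}^\infty\|\Pi^{k+1}-\Pi^k\|_F<\infty$. Hence $\{\Pi^k\}$ converges to a stationary point $\Pi^*$ of \eqref{eq:gw}.
\end{enumerate}
\end{theorem}

For completeness, we also derive the assertions of \cite[Theorem~2.1]{LY}, which concern a rounded copy of the iterates. Put $\varepsilon_{-1}:=\|\cA\Pi^0-r\|_2$ and $E:=\sum_{k\ge-1}\varepsilon_k$.

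\begin{corollary}\label{cor:shadow}
There are points $\tPi^k\in\Uab$ with $\|\tPi^k-\Pi^k\|_F\le2\sqrt{m+n}\,\|\cA\Pi^k-r\|_2$ that have the following properties.
\begin{enumerate}[leftmargin=0.6cm]
\item \textbf{(Common limit)} $\tPi^k\to\Pi^*$. In particular, $\{\Pi^k\}$ and $\{\tPi^k\}$ are bounded, the stationary point $\Pi^*$ is the only accumulation point of either, $f(\tPi^k)\to f(\Pi^*)$, and both $\|\tPi^{k+1}-\Pi^k\|_F$ and $\|\tPi^k-\Pi^{k+1}\|_F$ tend to zero.
\item \textbf{(Approximate descent)} For every $k\ge0$,
\begin{equation}\label{eq:shadow}
f(\tPi^{k+1})-f(\tPi^k)\le-\frac{\gamma-L_f}{2}\|\tPi^{k+1}-\Pi^k\|_F^2-\frac\gamma2\|\tPi^k-\Pi^{k+1}\|_F^2+\xi_k ,
\end{equation}
with $\xi_k:=4\gamma(m+n)(\varepsilon_{k-1}^2+\varepsilon_k^2)+(12E+8)\gamma(m+n)\varepsilon_k$.
\end{enumerate}
\end{corollary}

\begin{remark}[Admissible tolerances]
Summability is strictly weaker than \eqref{eq:tail}. The sequence $\varepsilon_k=1/((k+2)\log^2(k+2))$ is summable. However, $\sum_{i\ge k}\varepsilon_i^2\ge k\varepsilon_{2k}^2$, which is of order $1/(k\log^4k)$, so the second series in \eqref{eq:tail} diverges for every $\tau>1$.
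\end{remark}

\begin{remark}[Other losses]
The proof of Theorem~\ref{thm:main} works for every polynomial $f$ of degree at most two with $\|\nabla^2f\|_2\le L_f$. The GWOT objective is quadratic in $\Pi$ whatever the loss, and the fused variant only adds a linear term. The theorem therefore covers these problems too.
\end{remark}

\section{Conclusions}

The convergence of iPG for GWOT follows from the usual descent inequality, the sign pattern of the projection error, and Taylor's formula on the faces of the transport polytope. This route avoids the KL theory and parametric polyhedral analysis. It also shows that the tail condition on the tolerances and the scaling of the residual test by the dual iterate can both be dropped.

The argument has two limitations. It uses in an essential way that the objective is quadratic. Also, the constant $c$ in \eqref{eq:gap} depends on the nonzero eigenvalues of the Hessian restricted to faces, so we obtain no bound on the length of the trajectory in terms of $m$, $n$, $\gamma$, $L_f$ and $E$ alone.

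\begin{thebibliography}{99}

\bibitem{AWR}
J.~Altschuler, J.~Weed, and P.~Rigollet.
Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration.
In \emph{Advances in Neural Information Processing Systems 30}, 2017.

\bibitem{ABS}
H.~Attouch, J.~Bolte, and B.~F. Svaiter.
Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward--backward splitting, and regularized Gauss--Seidel methods.
\emph{Math. Program.}, 137:91--129, 2013.

\bibitem{BDL}
J.~Bolte, A.~Daniilidis, and A.~Lewis.
The {\L}ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems.
\emph{SIAM J. Optim.}, 17:1205--1223, 2007.

\bibitem{BST}
J.~Bolte, S.~Sabach, and M.~Teboulle.
Proximal alternating linearized minimization for nonconvex and nonsmooth problems.
\emph{Math. Program.}, 146:459--494, 2014.

\bibitem{FNQ}
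M.~Forti, P.~Nistri, and M.~Quincampoix.
Convergence of neural networks for programming problems via a nonsmooth {\L}ojasiewicz inequality.
\emph{IEEE Trans. Neural Netw.}, 17:1471--1486, 2006.

\bibitem{GV}
F.~Granot and A.~F. Veinott, Jr.
Substitutes, complements and ripples in network flows.
\emph{Math. Oper. Res.}, 10:471--497, 1985.

\bibitem{QPALM}
B.~Hermans, A.~Themelis, and P.~Patrinos.
QPALM: a proximal augmented Lagrangian method for nonconvex quadratic programs.
arXiv:2010.02653, 2020.

\bibitem{HuLiu}
Y.~Hu and X.~Liu.
The convergence properties of infeasible inexact proximal alternating linearized minimization.
arXiv:2204.06182, 2022.

\bibitem{LiPong}
G.~Li and T.~K. Pong.
Calculus of the exponent of Kurdyka--{\L}ojasiewicz inequality and its applications to linear convergence of first-order methods.
\emph{Found. Comput. Math.}, 18:1199--1232, 2018.

\bibitem{LY}
L.~Liang and L.~Yang.
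A provably convergent and practical algorithm for Gromov--Wasserstein optimal transport.
arXiv:2605.04175, 2026.

\bibitem{LuoTseng}
Z.-Q. Luo and P.~Tseng.
Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem.
\emph{SIAM J. Optim.}, 2:43--54, 1992.

\bibitem{Memoli}
F.~M\'emoli.
Gromov--Wasserstein distances and the metric approach to object matching.
\emph{Found. Comput. Math.}, 11:417--487, 2011.

\bibitem{Sun}
T.~Sun, H.~Jiang, L.~Cheng, and W.~Zhu.
A convergence framework for inexact nonconvex and nonsmooth algorithms and its applications to several iterations.
arXiv:1709.04072, 2017.

\bibitem{XLP}
J.~Xu, G.~Li, and T.~K. Pong.
Kurdyka--{\L}ojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods.
arXiv:2610.26263, 2026.

\bibitem{Yen}
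N.~D. Yen.
Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint.
\emph{Math. Oper. Res.}, 20:695--708, 1995.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:error}}\label{app:error}

Let $D:=\Pi^{k+1}-\Pi^{k,*}$ and $[u;v]:=y^{k+1}-y^{k,*}$. Since $(\cdot)_+$ is nondecreasing, \eqref{eq:step} and \eqref{eq:exact} show that $\sgn D_{ij}=\sgn(u_i+v_j)$ whenever $D_{ij}\ne0$. Fix a row $l$ and set
\[
s_i:=\sgn(u_i-u_l),\qquad t_j:=\sgn(v_j+u_l).
\]
The function $\sgn$ is odd and nondecreasing, so $s_i+t_j\ge0$ if $u_i+v_j>0$, and $s_i+t_j\le0$ if $u_i+v_j<0$. Hence every product $(s_i+t_j)D_{ij}$ is nonnegative. For $i=l$ this product equals $|D_{lj}|$, because $s_l=0$. Therefore
\[
\sum_j|D_{lj}|\le\sum_{i,j}(s_i+t_j)D_{ij}=\big\langle[s;t],\,\cA D\big\rangle\le\sqrt{m+n}\,\|\cA D\|_2 .
\]
Squaring and summing over the $n$ rows gives $\|D\|_F^2\le n(m+n)\|\cA D\|_2^2$. Since $\cA D=\cA\Pi^{k+1}-r$, this and \eqref{eq:step} prove \eqref{eq:error}. \qed

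\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textbf{Statement 1.}
This is the standard computation, as in \cite{LY}. For any matrices $X,Y,W$, Taylor's formula at $\Pi^k$ and expansion of the squares give
\begin{align*}
f(X)-f(Y)&\le\langle\nabla f(\Pi^k),X-Y\rangle+\tfrac{L_f}{2}\|X-\Pi^k\|_F^2+\tfrac{L_f}{2}\|Y-\Pi^k\|_F^2,\\
2\langle\Pi^k-W,X-Y\rangle&=\|X-W\|_F^2-\|Y-W\|_F^2-\|X-\Pi^k\|_F^2+\|Y-\Pi^k\|_F^2 .
\end{align*}
Substituting $\nabla f(\Pi^k)=\gamma(W-Z^k)+\gamma(\Pi^k-W)$ and using $L_f<\gamma$, we obtain
\begin{equation}\label{eq:basic}
\begin{aligned}
f(X)-f(Y)\le{}&-\tfrac{\gamma-L_f}{2}\|X-\Pi^k\|_F^2-\tfrac\gamma2\|Y-W\|_F^2\\
&+\gamma\|Y-\Pi^k\|_F^2+\tfrac\gamma2\|X-W\|_F^2+\gamma\langle Z^k-W,\,Y-X\rangle .
\end{aligned}
\end{equation}
Take $X=W=\Pi^{k,*}$ and $Y=\Pi^{k-1,*}$. In the second line, the first term is at most $\gamma\omega^2\varepsilon_{k-1}^2$ by \eqref{eq:error}, the second vanishes, and the third is nonpositive by \eqref{eq:vi}. This implies \eqref{eq:descent}.

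\medskip\noindent
\textbf{Statement 2.}
Set
\[
\alpha:=\tfrac{\gamma-L_f}{2},\qquad d_k:=\|\Pi^{k,*}-\Pi^k\|_F,\qquad e_k:=\sqrt\gamma\,\omega\,\varepsilon_{k-1}.
\]
By \eqref{eq:descent}, the sequence $f(\Pi^{k,*})+\sum_{i>k}e_i^2$ is nonincreasing. It is bounded below because $\Uab$ is compact, so $f(\Pi^{k,*})$ has a limit $f^*$. The gaps $h_k:=f(\Pi^{k,*})-f^*$, which may have either sign, tend to zero, and \eqref{eq:descent} gives
\begin{equation}\label{eq:scalar}
\alpha d_k^2\le h_{k-1}-h_k+e_k^2,\qquad k\ge1 .
\end{equation}
Thus $d_k\to0$, so the two sequences are bounded and have the same accumulation points. By continuity, each of these is a fixed point of $\Pi\mapsto\Proj_{\Uab}(\Pi-\frac1\gamma\nabla f(\Pi))$, and is therefore stationary by \eqref{eq:vi}.

\medskip\noindent
\textbf{Statement 3.}
We first show that there is a constant $c\in(0,1)$ such that
\begin{equation}\label{eq:gap}
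c\,|h_k|\le\alpha d_k^2\qquad\text{for all large }k .
\end{equation}
There are finitely many possible supports. It therefore suffices to fix a set $S$ that is the support of $\Pi^{k,*}$ for infinitely many $k$, and to prove \eqref{eq:gap} for those $k$. Let $P$ be the orthogonal projector onto the subspace
\[
V:=\{D\in\R^{n\times m}:\ \cA D=0,\ \ D_{ij}=0\text{ for }(i,j)\notin S\},
\]
and put $H:=PQP$ and $G^k:=P\nabla f(\Pi^{k,*})$. For $D\in V$ and small $t>0$, both points $\Pi^{k,*}\pm tD$ lie in $\Uab$. So \eqref{eq:vi} gives $P(Z^k-\Pi^{k,*})=0$, and hence
\[
\|G^k\|_F=\big\|P\big(\nabla f(\Pi^{k,*})-\nabla f(\Pi^k)-\gamma(\Pi^{k,*}-\Pi^k)\big)\big\|_F\le2\gamma d_k\to0 .
\]
Let $\overline\Pi$ be one accumulation point of the subsequence of $\{\Pi^{k,*}\}$ with support $S$. Then $f(\overline\Pi)=f^*$ and $P\nabla f(\overline\Pi)=0$. Moreover, $\overline\Pi$ is feasible and vanishes outside $S$, so $D^k:=\Pi^{k,*}-\overline\Pi$ lies in $V$ for \emph{every} $k$ under consideration, whether or not $D^k$ is small. Since $f$ is quadratic, Taylor's formula at $\overline\Pi$ is exact and yields
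\[
G^k=HD^k,\qquad h_k=\tfrac12\langle D^k,HD^k\rangle=\tfrac12\langle G^k,H^\dagger G^k\rangle ,
\]
where the last equality uses $H=H^*=HH^\dagger H$. Thus $|h_k|\le2\gamma^2\|H^\dagger\|_2\,d_k^2$, which proves \eqref{eq:gap}.

We now return to the full sequence and write $h_k=p_k^2-q_k^2$, where $p_k:=\sqrt{(h_k)_+}$ and $q_k:=\sqrt{(-h_k)_+}$. For large $k$, inserting \eqref{eq:gap} into \eqref{eq:scalar} gives
\[
(1+c)\,p_k^2+q_{k-1}^2\le p_{k-1}^2+(1-c)\,q_k^2+e_k^2 .
\]
This inequality splits in two:
\[
(1+c)\,p_k^2\le p_{k-1}^2+e_k^2,\qquad q_{k-1}^2\le(1-c)\,q_k^2+e_k^2 .
\]
Indeed, the first is trivial if $p_k=0$, and otherwise $q_k=0$. The second is trivial if $q_{k-1}=0$, and otherwise $p_{k-1}=0$. Taking square roots and rearranging, we get
\[
\big(\sqrt{1+c}-1\big)\,p_k\le p_{k-1}-p_k+e_k,\qquad
\big(1-\sqrt{1-c}\big)\,q_k\le q_k-q_{k-1}+e_k .
\]
The differences telescope, $p_k,q_k\to0$, and $\sum_ke_k<\infty$. Hence $\sum_kp_k$ and $\sum_kq_k$ are finite. By \eqref{eq:scalar}, $\sqrt\alpha\,d_k\le p_{k-1}+q_k+e_k$, so $\sum_kd_k$ is finite as well. Finally, \eqref{eq:error} gives
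\[
\sum_{k=0}^\infty\|\Pi^{k+1}-\Pi^k\|_F\le\sum_{k=0}^\infty(\omega\varepsilon_k+d_k)<\infty .
\]
So $\{\Pi^k\}$ converges, and its limit is stationary by Statement~2. \qed

\section{Proof of Corollary~\ref{cor:shadow}}

This appendix plays no part in the proof of Theorem~\ref{thm:main}. Like \cite{LY}, we use the rounding procedure of Altschuler, Weed and Rigollet \cite[Lemma~7]{AWR}, whose short analysis we include.

\begin{lemma}[Rounding]\label{lem:round}
Let $X\in\R^{n\times m}_+$, and let $q=[a';b']\ge0$ with $1_n^\top a'=1_m^\top b'$. There is $X'\ge0$ with $\cA X'=q$ and $\|X'-X\|_F\le\frac32\sqrt{m+n}\,\|\cA X-q\|_2$.
\end{lemma}

\begin{proof}
Put $\rho:=\cA X-q$. Scale each row whose sum exceeds its target down to that target, and then do the same for the columns. This removes a total mass $\mu\le\|\rho_+\|_1$. The remaining row and column deficits $\hat a,\hat b\ge0$ have the same total $\nu=\mu-\frac12 1_{n+m}^\top\rho$. Adding $\hat a\hat b^\top/\nu$ (or nothing, if $\nu=0$) produces $X'\ge0$ with $\cA X'=q$, and
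\[
\|X'-X\|_F\le\mu+\nu\le\tfrac32\|\rho_+\|_1+\tfrac12\|(-\rho)_+\|_1\le\tfrac32\sqrt{m+n}\,\|\rho\|_2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shadow}]
Write $N:=m+n$, and let $\tPi^k$ be the rounding of $\Pi^k$ to the marginals $r$. Then
\[
\|\tPi^k-\Pi^k\|_F\le\tfrac32\sqrt N\,\|\cA\Pi^k-r\|_2\le\tfrac32\sqrt N\,\varepsilon_{k-1},\qquad k\ge0 .
\]

\noindent\textbf{Statement 1.} This bound tends to zero, and $\Pi^k\to\Pi^*$ by Theorem~\ref{thm:main}.

\medskip\noindent
\textbf{Statement 2.} Apply \eqref{eq:basic} with $X=\tPi^{k+1}$, $Y=\tPi^k$ and $W=\Pi^{k+1}$. We must bound its second line by $\xi_k$. The two squares there contribute at most $4\gamma N(\varepsilon_{k-1}^2+\varepsilon_k^2)$.

For the inner product, we use an observation from \cite{LY}: by \eqref{eq:kkt}, $W$ is the exact projection of $Z^k$ onto the nonnegative matrices with marginals $\cA W$. Let $Y'$ be the rounding of $Y$ to these marginals. Then $\langle Z^k-W,Y'-W\rangle\le0$ by \eqref{eq:vi}, and $\|Y-Y'\|_F\le\frac32\sqrt N\varepsilon_k$. Also, $\|\Pi^j\|_F\le\|\Pi^j\|_1\le1+\sqrt NE$ for all $j$, and $\|\nabla f(\Pi^k)\|_F\le\gamma\|\Pi^k\|_F$, so $\|Z^k-W\|_F\le3(1+\sqrt NE)$. Consequently,
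\begin{align*}
\langle Z^k-W,\,Y-X\rangle
&\le\|Z^k-W\|_F\,\big(\|Y-Y'\|_F+\|W-X\|_F\big)\\
&\le9\big(\sqrt N+NE\big)\varepsilon_k\le(12E+8)N\varepsilon_k ,
\end{align*}
where the last step uses $N\ge2$. This proves \eqref{eq:shadow}.
\end{proof}

\end{document}
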